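# Limits of verifiable closures for mixed integer programming problems

Claude

*Autonomous unpublished manuscript*

Chvátal's cutting planes for integer programs have short certificates, and finitely many rounds of them yield the integer hull. For mixed integer programs, Cook, Kannan and Schrijver obtained both properties only by supplementing split cuts with a rounding rule tied to the input data. We ask whether some other family of cuts could do without such a rule. Call a monotone closure operation *verifiable* if the removal of a point has a polynomial-size certificate, and *scale-free* if it commutes with rescaling the continuous variables. Our main result is that, unless NP = co-NP, for every verifiable scale-free closure and every $0<\varepsilon<1$ there are simplices with $m$ integer variables and one continuous variable on which $r$ rounds leave at least a fraction $(1-m^{\varepsilon-1})^r$ of the integrality gap, for all $r$. Hence a finitely convergent closure of this kind exists if and only if NP = co-NP.

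Assuming NP ≠ co-NP, we also show that no system of sound, polynomially checkable steps of polynomial size derives every valid inequality, however long the derivations, and that every verifiable closure has rank at least $\ell^{1-\varepsilon}$ on infinitely many pure integer simplices, where $\ell$ is their size. Under the same assumption, finite convergence of a verifiable scale-free closure is attainable for integer variables between 0 and 2, but not between 0 and 3.

## 1. Introduction

A theory of cutting planes asks two things of its cuts. Each should be easy to justify, and together they should suffice to describe the hull. For pure integer programs both demands are met. If $w$ is integral and $wx\le\delta$ holds on a polytope $P$, then $wx\le\lfloor\delta\rfloor$ holds for the integral vectors of $P$. These inequalities define the Chvátal closure $P'$, for which the following is known [7, 15, 23].

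**Theorem 1.** *Let $P$ be a rational polytope.*

(i) *If a rational vector lies outside $P'$, this fact has a certificate of polynomial size.*

(ii) *Finitely many Chvátal closures turn $P$ into its integer hull.* □

Now let the variables be $x\in\mathbb R^m$ and $y\in\mathbb R^n$, with only $x$ required to be integral. Write $P_{I(x)}$ for the convex hull of the $x$-integral vectors of $P$. Cook, Kannan and Schrijver [9] set out to extend Chvátal's theory to this setting. They introduced *split cuts*, the inequalities valid on both $P\cap\{\pi x\le\pi_0\}$ and $P\cap\{\pi x\ge\pi_0+1\}$ for some integral $(\pi,\pi_0)$. They also used a rounding rule suggested by Tardos. If $w,v$ are integral and $wx+vy\le\delta$ holds for all $x$-integral solutions of an integral system $Ax+By\le b$, then $\delta$ may be lowered to the nearest fraction with denominator at most $\Delta_B$, a bound on the subdeterminants of $B$. They proved:

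**Theorem 2.** (i) *The split closure of a rational polyhedron is a polyhedron.*

(ii) *There is a simplex $P\subseteq\mathbb R^{2+1}$ for which no finite number of split closures gives $P_{I(x)}$.*

(iii) *For every rational polyhedron, alternating split closures with rounding gives $P_{I(x)}$ after finitely many rounds.* □

Rounding differs in kind from the other cuts. Its justification rests on the system with which the process began, and not on the current relaxation alone. One would prefer to replace split cuts by a richer family, still easy to justify, for which Theorem 1 holds as it stands.

Many richer families have been examined. Split closures converge to the hull in the limit [14, 20], and disjunctions from integral lattice-free polyhedra reach it finitely [14]. Basu, Cornuéjols and Margot [2] and Del Pia [13] gave geometric criteria for finite rank. Using $m-1$ splits at a time is not enough [11, 19]. Sufficiently many are, but a single facet may need exponentially many [10]. The finite algorithm of [6] works with a growing tree of disjunctions. The negative results among these all concern cuts of a prescribed disjunctive form.

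In this paper we show that the search cannot succeed, whatever form the cuts take, unless NP = co-NP. We also bound the speed at which any verifiable closure approaches the hull.

The use of NP versus co-NP goes back to Karp and Papadimitriou [17] and to Boyd and Pulleyblank [4] (see [23, Chapter 23]), and it appears in [9, Section 4.3]. That argument unfolds a derivation into a certificate whose size is exponential in the number of rounds. It therefore excludes bounded rank, but not finite rank. We instead construct simplices on which any single round that makes noticeable progress is already a certificate for a co-NP-complete problem. They reproduce themselves from round to round, as does the simplex in Theorem 2(ii); this idea comes from [9] and is developed in [2, 13, 19]. Abstract closure operations were studied earlier by Pokutta and Schulz [21], who derive an $\Omega(m/\log m)$ rank bound in the unit cube from structural axioms.

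The results are stated in Section 2 and proved in Section 3. Section 4 treats bounded variables, and gives an unconditional result for cuts from branching trees. For standard facts on polyhedra and encoding sizes we rely on [23].

## 2. Verifiable closures

A *closure* $\Gamma$ assigns to each compact convex set $C\subseteq\mathbb R^{m+n}$, for all $m$ and $n$, a compact convex set $\Gamma(C)$ such that

$$C_{I(x)}\subseteq\Gamma(C)\subseteq C,\qquad C\subseteq D\ \Longrightarrow\ \Gamma(C)\subseteq\Gamma(D). \tag{1}$$

The *rank* of $C$ is the least $r$ with $\Gamma^r(C)=C_{I(x)}$, and is infinite if there is no such $r$.

We call $\Gamma$ *verifiable* if the following language is in NP: the pairs $(P,z)$, where $P$ is a rational polytope given by inequalities and $z$ is a rational vector outside $\Gamma(P)$. We call $\Gamma$ *scale-free* if it commutes with the map $(x,y)\mapsto(x,\theta y)$ for every rational $\theta>0$. We do not ask that cuts be easy to find, or that $\Gamma(P)$ be a polyhedron.

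**Example 1.** The split closure is scale-free, and it is verifiable [5, 12].

More generally, fix a polynomial-time procedure for checking proofs that a union of rational polyhedra $D_1,\dots,D_s$ covers $\mathbb Z^m$, and fix an exponent $d$. Let $\Gamma(C)$ be the intersection of the sets

$$\operatorname{conv}\bigcup_j\{(x,y)\in C\mid x\in D_j\},$$

taken over all unions that, together with a proof, have size at most $m^d$. This closure is scale-free. It is verifiable because one can guess the union and its proof, and then test membership by linear programming [1]. Cuts from multiple splits, from branching trees and from certified lattice-free sets are all covered, up to any polynomial size.

Below, $\kappa$ denotes an absolute constant. A *test simplex* is a rational simplex $P\subseteq\mathbb R^{m+1}$ of size at most $m^\kappa$, with one continuous variable $y$, such that

$$\max\{y\mid(x,y)\in P\}=1,\qquad\emptyset\ne P_{I(x)}\subseteq\{(x,y)\mid y=0\}.$$

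Thus the integrality gap for maximizing $y$ equals 1. We can now state the main theorem.

**Theorem 3.** *Suppose NP ≠ co-NP. Let $\Gamma$ be a verifiable closure, let $0<\varepsilon<1$, and let $d$ be a positive integer. For infinitely many $m$ there is a test simplex $P\subseteq\mathbb R^{m+1}$ such that*

$$\max\{y\mid(x,y)\in\Gamma^r(P)\}\ \ge\ (1-m^{\varepsilon-1})^r \tag{2}$$

*for all $r\le m^d$. If $\Gamma$ is scale-free, then (2) holds for all $r$, and $P$ has infinite rank.*

In particular, no verifiable closure can guarantee to halve the gap in $O(m^{1-\varepsilon})$ rounds, as one sees by applying the theorem with $\varepsilon/2$.

There is a version for proof systems that assumes neither monotonicity nor invariance. A *step* consists of finitely many rational inequalities, the premises, one further inequality, the conclusion, and an arbitrary string as justification. It is *sound* if every $x$-integral solution of the premises satisfies the conclusion. An *inference system* is a set of sound steps that can be recognized in polynomial time.

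A *derivation* from a linear system is a finite list of steps whose premises are input inequalities or earlier conclusions. Its *depth* is the length of the longest chain of steps in which each uses the conclusion of the one before.

**Theorem 4.** *Suppose NP ≠ co-NP. Fix an inference system, $0<\varepsilon<1$ and a positive integer $d$. For infinitely many $m$ there is a test simplex $P\subseteq\mathbb R^{m+1}$ with the following property. For every $r$, and every derivation of depth $r$ from the inequalities of $P$ whose steps have size at most $m^d$, some vector of $P$ with $y\ge(1-m^{\varepsilon-1})^r$ satisfies all the conclusions.*

*In particular, no such derivation, of any length, proves $y\le0$.*

This accounts for the form of Theorem 2(iii). Rounding passes from $y\le h$ to $y\le0$ whenever $0<h<1/\Delta_B$. That is legitimate when $y\le h$ is known to hold for all solutions of the input system, but it is not a sound step. By Theorem 4, no sound steps of polynomial size can take its place.

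The complexity assumption is exactly the one needed.

**Corollary 5.** *The following are equivalent.*

(i) *NP = co-NP.*

(ii) *Some verifiable scale-free closure has finite rank on every rational polytope.*

(iii) *Some inference system derives, for every rational polytope $P$, each rational inequality valid for $P_{I(x)}$, using steps of size polynomial in the sizes of $P$ and the inequality.*

For pure integer programs finite rank is attainable, but the same construction bounds it from below.

**Theorem 6.** *Suppose NP ≠ co-NP. Let $\Gamma$ be a verifiable closure, let $0<\varepsilon<1$, and let $d$ be a positive integer. For infinitely many $m$, and every integer $H$ with $1\le H\le2^{m^d}$, there is a rational simplex in $\mathbb R^{m+1}$, with all variables integer and of size $O(m^\kappa+m\log H)$, whose rank is at least*

$$m^{1-\varepsilon}\ln(1+H/m).$$

*Consequently, infinitely many pure integer simplices have rank at least $\ell^{1-\varepsilon}$, where $\ell$ denotes their size.*

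Bhardwaj and Narayanan [3] recently proved that the split rank of a pure integer polyhedron is polynomial in its size. So, unless NP = co-NP, no verifiable closure improves on the worst-case rank of split cuts by more than a polynomial.

These four results are proved in Section 3.

**Remarks.** (i) Scale-freeness cannot be dropped from Corollary 5(ii). Strengthen the split closure of $C$ by every integral inequality that is valid for $C_{I(x)}$ and is violated on $C$ by at most $2^{-2^{s^3}}$, where $s\ge m$ is its size. A rational vector of $C$ that violates such an inequality has size $\Omega(2^{s^3})$. Lenstra's algorithm [18] then checks validity in time polynomial in the input, so this closure is verifiable. Iterated split closures of a rational polytope decrease to its hull [14, 20], so each inequality of the hull is eventually added.

(ii) The analogue of Corollary 5(iii) for pure integer programs holds unconditionally. Suppose $0\le x_i\le M-1$ and $wx\le t$ is valid, with $M,w,t$ integral. Put $f(x)=M^m wx+\sum_i M^{m-i}x_i$. Only one integral vector in the box can have $f(x)=\beta$, and it can be read from the digits of $\beta$. So passing from $f\le\beta$ to $f\le\beta-1$, after checking that vector, is a sound step of polynomial size. Such steps lead to $f<M^m(t+1)$, and a Chvátal cut then gives $wx\le t$. See [8] for Chvátal refutations in polynomial space.

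(iii) The theorems concern the direct derivation of inequalities in the given variables. They do not restrict methods that add integer variables, or that assume $y>0$ and seek a contradiction. The simplices that defeat a given closure depend on that closure.

## 3. Proofs of the main results

In this section $L=\{x\mid s_\alpha(x)\ge0,\ \alpha\in J\}$ is a full-dimensional polytope in $\mathbb R^m$ with integral vertices. The $s_\alpha$ are nonconstant affine functions, and $c$ is a rational interior point of $L$. Define

$$\operatorname{level}(x)=\min_{\alpha\in J}\frac{s_\alpha(x)}{s_\alpha(c)}.$$

For $h\ge0$, let $P_h$ be the convex hull of $L\times\{0\}$ and $(c,h)$. For $h>0$ we have

$$P_h=\{(x,y)\mid0\le y\le h\cdot\operatorname{level}(x)\}. \tag{3}$$

Indeed, the section of either set at height $\theta h$, for $0\le\theta\le1$, is $\theta c+(1-\theta)L$. Neither set has higher points, since $L$ is bounded.

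The level is positive only in the interior of $L$. So if that interior contains no integral vector, then

$$(P_h)_{I(x)}=L\times\{0\}. \tag{4}$$

The first lemma holds whether $y$ is a continuous or an integer variable.

**Lemma 7.** *Let $\Gamma$ be a closure and let $h'\ge0$. If $(c,h')\in\Gamma(P_h)$, then $P_{h'}\subseteq\Gamma(C)$ for every compact convex set $C\supseteq P_h$.*

**Proof.** By (1), the convex set $\Gamma(C)$ contains $(c,h')$. It also contains the vertices of $L\times\{0\}$, which are integral vectors of $C$. □

We next construct the base $L$. An instance of the *balancing problem* consists of an integer $k\ge2$, written in unary, and a set $\mathcal F$ of quadruples from $\{1,\dots,k\}$. It is a yes-instance if some $\sigma\in\{-1,1\}^k$ satisfies

$$\sigma_{i_1}+\sigma_{i_2}+\sigma_{i_3}+\sigma_{i_4}=0\qquad\text{for all }(i_1,i_2,i_3,i_4)\in\mathcal F.$$

This problem is NP-complete by Schaefer's dichotomy theorem [22], applied to the relation "exactly two of four".

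**Lemma 8.** *Given an instance and an integer $q\ge1$, one can construct in time polynomial in $k$ and $q$ a full-dimensional simplex $L\subseteq\mathbb R^m$, where $m=2kq-1$, with integral vertices and barycenter $c$, such that:*

(i) *for a no-instance, the interior of $L$ contains no integral vector;*

(ii) *for a yes-instance, $c$ is the average of $2q$ integral vectors, each of level at least*

$$\rho=\frac{2q}{2q+1}.$$

**Proof.** Put

$$J=\{1,\dots,k\}\times\{-1,1\}\times\{1,\dots,q\},\qquad N=|J|=2kq,\qquad p=N+k.$$

For $\lambda\in\mathbb R^J$, let

$$u_i(\lambda)=\sum_{\tau,j}\lambda_{(i,\tau,j)},\qquad v_i(\lambda)=\sum_{\tau,j}\tau\,\lambda_{(i,\tau,j)}.$$

Let $\Lambda$ be the set of $\lambda\in\mathbb Z^J$ with $\sum_\alpha\lambda_\alpha=p$ that satisfy

$$u_1(\lambda)\equiv\dots\equiv u_k(\lambda)\pmod p, \tag{5}$$

$$v_{i_1}(\lambda)+\dots+v_{i_4}(\lambda)\equiv0\pmod p\qquad\text{for all }(i_1,\dots,i_4)\in\mathcal F. \tag{6}$$

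The congruences are homogeneous, so $\Lambda$ contains $pe_\alpha$ for every unit vector $e_\alpha$. Hence $\Lambda$ is a translate of a lattice of rank $N-1=m$.

By solving a system of linear diophantine equations [23, Chapter 5], we find in polynomial time an affine bijection $x\mapsto\lambda(x)$ from $\mathbb R^m$ onto the hyperplane $\sum_\alpha\lambda_\alpha=p$ that maps $\mathbb Z^m$ onto $\Lambda$. Define

$$L=\{x\mid\lambda_\alpha(x)\ge0,\ \alpha\in J\}.$$

The vertices of this simplex correspond to the vectors $pe_\alpha$, so they are integral. Its barycenter satisfies

$$\lambda(c)=\frac pN\,\mathbf 1=\Bigl(1+\frac1{2q}\Bigr)\mathbf 1.$$

Therefore $\operatorname{level}(x)=\rho\min_\alpha\lambda_\alpha(x)$.

(i) Suppose an integral $x$ lies in the interior of $L$. Then $\lambda(x)=\mathbf 1+z$, where $z$ is nonnegative and integral, with entries summing to $k$. Since $u_i(\mathbf 1)=2q$ and $v_i(\mathbf 1)=0$ for every $i$, the vector $z$ also satisfies (5) and (6).

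The numbers $u_i(z)$ lie between $0$ and $k<p$, so by (5) they are equal. Their sum is $k$, so each is 1. It follows that $\sigma_i=v_i(z)$ is $1$ or $-1$. The sums in (6) now have absolute value at most $4<p$, and so they vanish. Thus we have a yes-instance.

(ii) Let $\sigma$ be a solution. For $\tau\in\{-1,1\}$ and $1\le j\le q$, put

$$\lambda^{\tau,j}=\mathbf 1+\sum_{i=1}^k e_{(i,\tau\sigma_i,j)}.$$

This vector has coordinate sum $p$, with $u_i=2q+1$ and $v_i=\tau\sigma_i$. So it lies in $\Lambda$. All its entries are at least 1, so the corresponding integral $x$ has level at least $\rho$.

Each $e_\alpha$ occurs in exactly one of the $2q$ sums. The average of the vectors $\lambda^{\tau,j}$ is therefore $\lambda(c)$. □

The last lemma is the only point in the lower bounds at which verifiability is used.

**Lemma 9.** *Suppose NP ≠ co-NP, and let $\Gamma$ be a verifiable closure. To each instance $\varphi$ of an NP-complete problem attach a set $W(\varphi)$ of pairs $(P,z)$, each consisting of a description of a rational polytope and a rational vector. Assume that:*

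(a) *these pairs have size polynomial in that of $\varphi$, and membership in $W(\varphi)$ can be decided in polynomial time;*

(b) *if $\varphi$ is a yes-instance, then $z\in P_{I(x)}$ for all $(P,z)\in W(\varphi)$.*

*Then for infinitely many no-instances $\varphi$ we have $z\in\Gamma(P)$ for all $(P,z)\in W(\varphi)$.*

**Proof.** Let $\mathcal A$ be the set of instances for which some $(P,z)\in W(\varphi)$ has $z\notin\Gamma(P)$. By (a) and verifiability, $\mathcal A$ is in NP. By (b) and (1), it contains no yes-instance. If it contained all but finitely many no-instances, the no-instances would form a language in NP, and NP would equal co-NP. □

For the remaining proofs, fix $\varepsilon$ and apply Lemma 8 with $q=k^b$, where $b=\lceil1/\varepsilon\rceil$. The construction then takes polynomial time. Since $(b+1)(1-\varepsilon)\le b$,

$$m^{1-\varepsilon}\le(2k^{b+1})^{1-\varepsilon}\le2q,\qquad\text{and hence}\qquad\rho\ge1-m^{\varepsilon-1}. \tag{7}$$

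Also $2q+1\le m$, because $k\ge2$. The size of $P_1$ is at most $m^\kappa$ for an absolute constant $\kappa$. By (4), $P_1$ is a test simplex for every no-instance. Each value of $m$ arises from only finitely many instances.

**Proof of Theorem 3.** We first establish the following.

**Claim.** Let $\Gamma$ be verifiable and let $e$ be a positive integer. There are infinitely many no-instances such that

$$(c,\rho h)\in\Gamma(P_h) \tag{8}$$

for every rational $h>0$ whose numerator and denominator are at most $2^{m^e}$.

**Proof of claim.** Let $W(\varphi)$ consist of the pairs $(P_h,(c,\rho h))$ for these $h$, with $P_h$ described by (3). Condition (a) of Lemma 9 holds.

For a yes-instance, let $x^1,\dots,x^{2q}$ be the vectors of Lemma 8(ii). By (3), each $(x^j,\rho h)$ is an $x$-integral vector of $P_h$. Their average is $(c,\rho h)$. So (b) holds, and Lemma 9 proves the claim.

Take $e=d+1$, and let $P=P_1$ come from one of these no-instances. For $r\le m^d$, the numerator and denominator of $\rho^r$ are at most $m^r\le2^{m^{d+1}}$. By (8), Lemma 7 and induction,

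$$P_{\rho^r}\subseteq\Gamma^r(P)\qquad(r\le m^d).$$

With (7), this gives (2).

If $\Gamma$ is scale-free, then (8) for $h=1$ implies (8) for all rational $h>0$, since $P_h$ is obtained from $P_1$ by rescaling $y$. The induction then continues for all $r$. □

**Proof of Theorem 4.** Let $\Gamma(C)$ consist of the vectors of $C$ that satisfy the conclusion of every step of size at most $m^d$ whose premises are valid on $C$. This is a closure, because the steps are sound. It is verifiable, because we can guess a step and check its premises by linear programming.

Put $Q_r=\Gamma^r(P_1)$. By induction on $r$, every conclusion of a derivation of depth $r$ with steps of size at most $m^d$ is valid on $Q_r$.

The set $Q_r$ contains $L\times\{0\}$. It is defined by the inequalities of $P_1$ and finitely many inequalities of size at most $m^d$. Hence

$$h_r=\max\{y\mid(c,y)\in Q_r\}$$

equals $(t-wc)/v$ for one of these inequalities $wx+vy\le t$. So there is an exponent $e$, depending on $d$ but not on $r$, such that the numerator and denominator of $h_r$ are at most $2^{m^e}$.

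Choose a no-instance from the Claim for this $\Gamma$ and this $e$. We have $h_0=1$. If $h_r>0$, then $P_{h_r}\subseteq Q_r$, and (8) with Lemma 7 gives $h_{r+1}\ge\rho h_r$. Thus $h_r\ge\rho^r$ for all $r$, and $(c,h_r)$ is the required vector. □

**Proof of Corollary 5.** By Theorems 3 and 4, each of (ii) and (iii) implies (i).

Conversely, suppose NP = co-NP. The validity of an inequality for $P_{I(x)}$ is a co-NP property, so it now has certificates of polynomial size. Using these as justifications gives (iii), with a single step for each inequality.

Moreover, $P_{I(x)}$ is described by inequalities of polynomial size, since its vertices have polynomial size. So the scale-free closure $C\mapsto C_{I(x)}$ is verifiable, which gives (ii). □

**Proof of Theorem 6.** Let $y$ also be an integer variable. Let $W(\varphi)$ consist of the pairs $(P_h,(c,\lfloor\rho h\rfloor))$ for the integers $1\le h\le2^{m^d}$. For a yes-instance, the vectors $(x^j,\lfloor\rho h\rfloor)$ are integral and lie in $P_h$, so Lemma 9 applies. Take one of the no-instances it provides.

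Put $h_0=H$ and $h_{r+1}=\lfloor\rho h_r\rfloor$. By Lemma 7, $P_{h_r}\subseteq\Gamma^r(P_H)$ as long as $h_r>0$. Write $a=2q+1$. Since $\rho a=a-1$,

$$h_{r+1}+a\ \ge\ \rho h_r-1+a\ =\ \rho(h_r+a).$$

Thus $h_r>0$ whenever $\rho^r(1+H/a)>1$. As $\ln(1/\rho)\le1/(2q)$, this holds for all $r<2q\ln(1+H/a)$.

By (4), the integer hull of $P_H$ lies in $\{y=0\}$. The rank of $P_H$ is therefore at least

$$2q\ln(1+H/a)\ \ge\ m^{1-\varepsilon}\ln(1+H/m).$$

Only the coefficients of $y$ in the description of $P_H$ depend on $H$, which gives the bound on its size.

Finally, take $d\ge\kappa$ and $H=2^{m^d}$. Then $\ell=O(m^{d+1})$, while the rank is $\Omega(m^{d+1-\varepsilon})$. This exceeds $\ell^{1-\varepsilon}$ for large $m$. □

**Remark.** For one round on these simplices, the exponent in (2) cannot be improved. If $(x,y)\in P_1$ and $y>1-1/(2p)$, then

$$1<\frac pN\,y\le\lambda_\alpha(x)\le\frac pN\,y+p(1-y)<2.$$

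Since $\lambda_\alpha$ has integral coefficients, $y\le1-1/(2p)$ is a split cut. Here $2p\le3(m+1)$. We do not know the best possible bound over many rounds.

## 4. Examples

### 4.1. Integer variables with three values

For 0–1 variables, $m$ split closures give the hull [1, 9]. The simplex of Theorem 2(ii) has $0\le x\le2$, so split cuts fail as soon as three values are allowed. This first failure can be repaired.

For $S\subseteq\{1,\dots,m\}$, every integral $x$ satisfies one of the $2|S|+1$ conditions

$$x_i\le0\ \ (i\in S),\qquad x_i\ge2\ \ (i\in S),\qquad x_j=1\ \text{ for all }j\in S. \tag{9}$$

Let $T(C)$ be the intersection, over all $S$, of the convex hulls of the vectors of $C$ that satisfy one of these conditions. As in Example 1, $T$ is a verifiable scale-free closure. Since there are finitely many sets $S$, it maps rational polytopes to rational polytopes.

**Theorem 10.** *If $0\le x\le2$ holds on the polytope $P$, then $T^m(P)=P_{I(x)}$.*

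**Proof.** The argument follows sequential convexification [1]. We show by induction on $j$ that if $F$ is a $j$-dimensional face of $[0,2]^m$, then every $(x,y)\in T^j(P)$ with $x\in F$ lies in $P_{I(x)}$. For $j=0$ the vector $x$ is integral.

For $j>0$, let $S$ index the coordinates that vary on $F$. Write $(x,y)$ as a convex combination, with positive weights, of vectors of $T^{j-1}(P)$ that each satisfy a condition in (9). Since $F$ is a face of the box, their $x$-parts lie in $F$.

Each of these $x$-parts either lies in a facet of $F$, where the induction hypothesis applies, or is the center of $F$, which is integral. So all these vectors lie in $P_{I(x)}$. The case $j=m$ is the theorem. □

### 4.2. Integer variables with four values

One further value brings back the obstruction.

**Theorem 11.** *Suppose NP ≠ co-NP, and let $\Gamma$ be a verifiable scale-free closure. There are rational polytopes $P$, with one continuous variable and with $0\le x\le3$, such that $y=0$ on $P_{I(x)}$ while $\Gamma^r(P)$ contains a vector with $y=3^{-r}$ for every $r$.*

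We give the construction in a form that is also useful in Section 4.3. Let $\varphi$ be a formula in conjunctive normal form on $k$ variables, in which each clause consists of $\omega\ge3$ distinct literals. For $u\in\mathbb R^k$, let $u_a$ denote $u_i$ or $1-u_i$ according as the literal $a$ is the $i$th variable or its negation. The usual relaxation of $\varphi$ is

$$K=\Bigl\{u\in[0,1]^k\Bigm|\sum_{a\in C}u_a\ge1\text{ for each clause }C\Bigr\}.$$

The vector $x$ consists of variables $v_{i,j}$, for $1\le i\le k$ and $1\le j\le\omega-2$, and variables $t_{C,a}$, for each clause $C$ and literal $a\in C$. Put

$$v_{i,\omega-1}=\omega-\sum_{j\le\omega-2}v_{i,j}.$$

Let $v_a$ denote $v_{i,1}$ or $v_{i,2}$ according as $a$ is the $i$th variable or its negation, and put

$$g_{C,a}=v_a+\omega(t_{C,a}-1).$$

Define $L$ by

$$v_{i,j}\ge0\quad(j\le\omega-1),\qquad0\le g_{C,a}\le\omega,\qquad\sum_{a\in C}g_{C,a}\ge\omega. \tag{10}$$

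In the coordinates $(v,g)$, the polytope $L$ is a product of simplices and of cubes with one corner removed. At its vertices, every $v_{i,j}$ and $g_{C,a}$ is $0$ or $\omega$, and so $t_{C,a}\in\{0,1,2\}$. Thus $L$ has integral vertices and lies in $[0,\omega]^m$.

Suppose an integral $x$ lies in the interior of $L$. For each $i$, the $\omega-1$ positive integers $v_{i,j}$ sum to $\omega$. So one of them is 2 and the others are 1. Since $0<g_{C,a}<\omega$ and $g_{C,a}\equiv v_a\pmod\omega$, we have $g_{C,a}=v_a$. Each clause inequality is strict, so each clause has a literal with $v_a=2$. No two such literals are complementary, and hence $\varphi$ is satisfiable. Therefore (4) holds whenever $\varphi$ is unsatisfiable.

Next define an affine map $u\mapsto x(u)$, with integral coefficients, by

$$v_{i,1}=1+u_i,\qquad v_{i,2}=2-u_i,\qquad v_{i,j}=1\ \ (j\ge3),\qquad t_{C,a}=1.$$

For $u\in[0,1]^k$, the slacks of $x(u)$ in (10) have the forms

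$$1,\qquad1+u_a,\qquad\omega-1-u_a,\qquad\sum_{a\in C}u_a.$$

So $x(u)\in L$, and $c=x(\frac12\mathbf 1)$ is an interior point. If $u\in K$, the ratios of these slacks to the slacks at $c$ are at least $1$, $2/3$, $2/3$ and $2/\omega$, respectively. Thus, for $u\in K$,

$$(x(u),2h/\omega)\in P_h,\qquad(c,h/\omega)=\tfrac12\bigl(x(u),2h/\omega\bigr)+\tfrac12\bigl(x(\mathbf 1-u),0\bigr). \tag{11}$$

**Proof of Theorem 11.** Take $\omega=3$, and let $W(\varphi)$ consist of the single pair $(P_1,(c,1/3))$. If $u$ is a satisfying assignment, then (11) shows that $(c,1/3)\in(P_1)_{I(x)}$.

By Lemma 9, applied to 3-satisfiability, infinitely many unsatisfiable formulas have $(c,1/3)\in\Gamma(P_1)$. Scale-freeness gives $(c,h/3)\in\Gamma(P_h)$ for all rational $h>0$. Now apply Lemma 7 repeatedly. □

### 4.3. Cuts from branching trees

For particular closures, a known lower bound on proof size can replace the assumption NP ≠ co-NP.

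A *branching tree* divides $\mathbb R^m$ recursively by disjunctions "$\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$", with $(\pi,\pi_0)$ integral and of any size. Its leaves are polyhedra covering $\mathbb Z^m$. Let $\Gamma_\gamma$ be the closure obtained, as in Example 1, from all trees with at most $2^{m^\gamma}$ leaves.

Gläser and Pfetsch [16] proved that there are a constant $\gamma_0>0$ and, for infinitely many $k$, unsatisfiable formulas with the following properties. They have $k$ variables and $k^{O(1)}$ clauses, all of the same width $\Theta(\log k)$. Every branching tree whose leaves all miss $K$ has at least $2^{k^{\gamma_0}}$ leaves.

**Theorem 12.** *There is a constant $\gamma>0$ such that, for infinitely many $m$, some rational polytope in $\mathbb R^{m+1}$, with one continuous variable and of size polynomial in $m$, has infinite rank with respect to $\Gamma_\gamma$.*

**Proof.** Apply the construction of Section 4.2 to these formulas. As $m=k^{O(1)}$, we can choose $\gamma$ so that $m^\gamma<k^{\gamma_0}$ for large $k$.

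Consider any tree with at most $2^{m^\gamma}$ leaves. Substituting $x=x(u)$ turns it into a branching tree in $\mathbb R^k$, which has too few leaves for all of them to miss $K$. So some leaf of the original tree contains $x(u)$ for some $u\in K$.

The convex hull that this tree produces from $P_h$ then contains $(x(u),2h/\omega)$. It also contains $L\times\{0\}$. By (11), it contains $(c,h/\omega)$.

This holds for every such tree, so $(c,h/\omega)\in\Gamma_\gamma(P_h)$ for all $h>0$. By Lemma 7, $\Gamma_\gamma^r(P_1)$ contains $(c,\omega^{-r})$ for every $r$. By (4), none of these vectors lies in $(P_1)_{I(x)}$. □
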